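# Polyhedral risk measures can halve the convergence order of problem-independent scenario trees

Claude

*Autonomous unpublished manuscript*

We compare the accuracy of scenario trees for risk-neutral and risk-averse linear multistage stochastic programs. Inputs are bounded, and errors are measured uniformly over a normalized class of models with bounded polyhedral constraints. For every polyhedral risk measure with complete recourse and dual feasibility, the risk-averse error is at most a constant times the square root of the risk-neutral error. The exponent $1/2$ is optimal, in input dimension at least three, if the risk measure is monotone, is not affine, and evaluates no stage before the third. This includes the Average Value-at-Risk in three-stage programs. For each such risk measure and each $m\in\mathbb N$ we give an input of dimension $m+2$ whose best trees with $N$ scenarios have risk-neutral error of order $N^{-2/m}$, whereas the best risk-averse error is of order $N^{-1/m}$ up to a power of $\ln N$. The lower bound holds for all trees and uses only random costs.

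**Keywords:** multistage stochastic programming; polyhedral risk measures; quantitative stability; scenario trees; lower bounds

**AMS Subject Classifications:** 90C15; 90C31; 91B30; 65D32

## 1. Introduction

A scenario tree is often built from the stochastic input alone and then used with several decision models and several attitudes towards risk. We ask how much accuracy can be lost when the expectation in the objective is replaced by a risk measure, and whether a better tree can prevent the loss.

Fix $T\ge2$ and $d\in\mathbb N$. An *input* is a process $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_1=0$ and $\xi_t\in[0,1]^d$. It carries the filtration $\mathcal F_t=\sigma(\xi^t)$, where $\xi^t=(\xi_1,\dots,\xi_t)$. Different inputs may live on different probability spaces. A *tree with $N$ scenarios* is an input with at most $N$ paths.

A *model* $M$ consists of a non-empty polytope $X$ of decision sequences $x=(x_1,\dots,x_T)$, of any dimension, and of stage costs

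$$f_t(x^t,\xi_t)=\langle B_tx_t,\xi_t\rangle+g_t(x^t,\xi_t).$$

Here $B_t$ is a matrix and $g_t$ is a maximum of finitely many affine functions. The first term describes random prices. The second describes deterministic costs and penalties for missing random right-hand sides. With $|\cdot|$ the Euclidean norm, we require

$$|B_tx_t|\le1,\qquad g_t(x^t,\cdot)\text{ is 1-Lipschitz}\qquad(x\in X,\ t=1,\dots,T).\tag{1}$$

Let $\mathcal M$ be the class of these models. The subclass $\mathcal M_c$ of models with *random costs only* consists of those in which each $g_t$ is an affine function of $x_t$ alone.

For a risk measure $\rho$ that evaluates the accumulated revenues at stages $t_1<\dots<t_J=T$, put

$$v_\rho(M,\xi)=\inf\{\rho(z(x,\xi)):x\text{ adapted},\ x\in X\text{ a.s.}\},\qquad z_j(x,\xi)=-\sum_{t\le t_j}f_t(x^t,\xi_t).$$

The error caused by replacing $\xi$ with $\tilde\xi$, and the least error attainable with $N$ scenarios, are

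$$\begin{aligned}
\Delta_\rho(\xi,\tilde\xi)&=\sup_{M\in\mathcal M}|v_\rho(M,\xi)-v_\rho(M,\tilde\xi)|,\\
e_\rho(N,\xi)&=\inf\{\Delta_\rho(\xi,\tilde\xi):\tilde\xi\text{ is a tree with }N\text{ scenarios}\}.
\end{aligned}$$

A superscript $c$ means that $\mathcal M$ is replaced by $\mathcal M_c$. The subscript $\mathbb E$ denotes the risk-neutral objective $-\mathbb E[z_J]$. These definitions are in the spirit of the minimal information distances of [9,15].

Heitsch, Römisch and Strugarek [8] bounded the error of a risk-neutral program by an $L_r$-distance plus a filtration distance. Their estimate underlies the tree constructions in [7]. Eichhorn and Römisch [5] proved an estimate of the same form for polyhedral risk measures. They concluded that, under a boundedness condition on level-sets, these constructions also serve risk-averse programs. The nested distance of Pflug and Pichler [13] is another problem-independent bound, and [14] derives tree sizes from it. All these estimates are upper bounds of first order in the mesh width.

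For expectations, one can often do better. Barycentric approximations [6] and dual quantization [12] cancel the first-order error, and convex functions of $m$ variables admit quadrature errors of order $N^{-2/m}$ [10], compared with $N^{-1/m}$ for Lipschitz functions. Since polyhedral risk measures preserve the linear structure of a program, one might expect the same gain in the setting of [5]. We show that it can fail for every choice of trees.

We know of no earlier separation of this kind. Besbes and Rieger [1] recently found that risk aversion slows statistical learning in the newsvendor problem from $n^{-1/2}$ to $n^{-1/4}$. There the risk measure is also applied to the randomness of the sample. Here the distribution is known and the tree may be chosen optimally.

All polyhedral risk measures below satisfy complete recourse and dual feasibility. Section 2 shows that each monotone, non-affine one has a *kink* at one of its evaluation stages. In Section 3 we prove $\Delta_\rho\le\mathrm{const}\cdot(\Delta^c_{\mathbb E})^{1/2}$ for all inputs. Section 4 contains the main construction: a kink at a stage $s\ge3$ allows programs with random costs to reproduce arbitrary Lipschitz functions of an $m$-dimensional price vector, up to logarithmic scaling. Under this assumption, Section 5 exhibits an input $\xi$ with $d=m+2$ such that

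$$e_{\mathbb E}(N,\xi)\asymp N^{-2/m},\qquad N^{-1/m}(\ln N)^{-30}\lesssim e^c_\rho(N,\xi)\le e_\rho(N,\xi)\lesssim N^{-1/m}.$$

Section 6 discusses the consequences and their limits.

## 2. Kinks of polyhedral risk measures

Let $1=t_0<t_1<\dots<t_J=T$. Consider bounded vectors $z=(z_1,\dots,z_J)$ with $\mathcal F_{t_j}$-measurable $z_j$. A *polyhedral risk measure* [4,5] is given by

$$\rho(z)=\inf\left\{\mathbb E\sum_{j=0}^J\langle c_j,y_j\rangle\ \middle|\ \begin{array}{l}y_j\in L_2(\mathcal F_{t_j}),\ y_j\in Y_j\text{ a.s.}\quad(0\le j\le J),\\[2pt] \sum_{\tau=0}^j\langle w_{j,\tau},y_{j-\tau}\rangle=z_j\text{ a.s.}\quad(1\le j\le J)\end{array}\right\}.\tag{2}$$

The vectors $c_j,w_{j,\tau}$ are fixed, $Y_0$ is a non-empty polyhedron, and $Y_1,\dots,Y_J$ are polyhedral cones. The proof of Lemma 3.1 shows that any $L_p$ in place of $L_2$ gives the same value for bounded $z$. Set

$$\begin{aligned}
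\mathcal D_j&=\Big\{u\in\mathbb R^J:\Big\langle c_j+\sum_{\nu=j}^Ju_\nu w_{\nu,\nu-j},\,y\Big\rangle\ge0\text{ for all }y\in Y_j\Big\}\qquad(1\le j\le J),\\
\psi(u)&=\inf_{y\in Y_0}\Big\langle c_0+\sum_{\nu=1}^Ju_\nu w_{\nu,\nu},\,y\Big\rangle.
\end{aligned}$$

Throughout, we impose the two conditions of [5]:

- *Complete recourse:* for each $j\ge1$ there are $y_j^\pm\in Y_j$ with $\langle w_{j,0},y_j^\pm\rangle=\pm1$.
- *Dual feasibility:* some $u\in\bigcap_j\mathcal D_j$ satisfies $\psi(u)\ge0$.

Under these conditions, $\rho$ is finite and

$$\rho(z)=\sup_\lambda\{\psi(\mathbb E\lambda)-\mathbb E\langle\lambda,z\rangle\};\tag{3}$$

see [4] and [5, formula (7)]. The supremum runs over the *feasible multipliers*. These are the $\lambda$ with $\psi(\mathbb E\lambda)>-\infty$ such that $\lambda_j\in L_2(\mathcal F_{t_j})$ and $\mathbb E[\lambda|\mathcal F_{t_j}]\in\mathcal D_j$ a.s. for all $j$.

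Let $\mathbf 1_{\ge j}\in\mathbb R^J$ have ones in positions $j,\dots,J$ and zeros elsewhere.

**Definition 2.1** We say that $\rho$ has a *kink at stage* $s=t_j$ if there are $z^0\in\mathbb R^J$ and $0\le\beta_-<\beta_0<\beta_+$ such that, for every input,

$$\mathbb E[\beta C]\le\rho(z^0-C\mathbf 1_{\ge j})-\rho(z^0)\le\beta_+\mathbb E[C^+].\tag{4}$$

This is required for all bounded $\mathcal F_s$-measurable $C$ and all $\mathcal F_s$-measurable $\beta$ with $\beta_-\le\beta\le\beta_+$ and $\mathbb E[\beta|\mathcal F_{s-1}]=\beta_0$.

A kink is a form of first-order risk aversion in the sense of Segal and Spivak [18]. We call $\rho$ *monotone* if $z\ge z'$ implies $\rho(z)\le\rho(z')$ for every input, and *affine* if it is affine in $z$ for every input.

**Proposition 2.2** *A monotone polyhedral risk measure is either affine or has a kink at one of the stages $t_1,\dots,t_J$.*

*Proof* The set $\mathcal D=\{u\in\bigcap_j\mathcal D_j:\psi(u)>-\infty\}$ is non-empty and convex. Its points are feasible multipliers, and it contains the mean of every feasible multiplier.

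Let $(\mathrm H_j)$ be the statement that there are constants $u^*_{j+1},\dots,u^*_J$ such that, for every input, all feasible multipliers satisfy $\lambda_i=u_i^*$ a.s. for $i>j$. Statement $(\mathrm H_J)$ is vacuous, and $(\mathrm H_0)$ implies that $\rho$ is affine.

Suppose $(\mathrm H_j)$ holds with $j\ge1$. The set $\mathcal D_j$ restricts only the coordinates $j,\dots,J$. Hence the $j$-th constraint reads $\lambda_j\in[\underline u,\overline u]$ for a fixed interval, which is bounded by complete recourse. If the $j$-th projection of $\mathcal D$ misses $(\underline u,\overline u)$, then by convexity it consists of one endpoint. Every feasible $\lambda_j$ has this endpoint as its mean and therefore equals it a.s. In that case $(\mathrm H_{j-1})$ holds.

So, if $\rho$ is not affine, there are $j$ satisfying $(\mathrm H_j)$ and $u\in\mathcal D$ with $\underline u<u_j<\overline u$. The polyhedral concave function $\psi$ has a supergradient $z^0$ at $u$. By (3),

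$$\rho(z^0)=\max_{u'\in\mathcal D}\{\psi(u')-\langle u',z^0\rangle\}=\psi(u)-\langle u,z^0\rangle.$$

Put $\Sigma=\sum_{i>j}u_i$ and $(\beta_-,\beta_0,\beta_+)=(\underline u+\Sigma,\ u_j+\Sigma,\ \overline u+\Sigma)$.

Given $\beta$ as in Definition 2.1, replace the $j$-th coordinate of $u$ by $\beta-\Sigma$. The resulting multiplier is feasible: its conditional expectation at every $t_i<t_j$ is $u$, its $j$-th coordinate lies in $[\underline u,\overline u]$, and the later constraints do not involve that coordinate. Inserting it in (3) gives the left inequality in (4).

Every feasible multiplier satisfies $\sum_{i\ge j}\lambda_i\in[\beta_-,\beta_+]$. The middle term of (4) is therefore at most $\mathbb E\max\{\beta_-C,\beta_+C\}$, and it remains to show $\beta_-\ge0$.

Take an input for which $\mathcal F_{t_j-1}$ is trivial and $\mathcal F_{t_j}$ contains an event $A$ of probability $(\beta_+-\beta_0)/(\beta_+-\beta_-)$. Let $\beta=\beta_-$ on $A$ and $\beta=\beta_+$ elsewhere, and let $C=-\mathbf 1_A$. The left inequality in (4) and monotonicity give $-\beta_-\mathbb P(A)\le0$. ∎

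**Example 2.3** For $\alpha\in(0,1)$, the Average Value-at-Risk of the total cost $C$,

$$\mathrm{AVaR}_\alpha(-C)=\inf_{y\in\mathbb R}\{y+\alpha^{-1}\mathbb E(C-y)^+\},$$

has a kink at $T$, with $z^0=0$ and $(\beta_-,\beta_0,\beta_+)=(0,1,1/\alpha)$. By Proposition 2.2, so does every mixture of AVaR and the expected cost that gives AVaR positive weight, however small.

The four multiperiod measures in [5, Table 1] also have a kink at $T$ if all $\alpha_j\le1/2$. In the preceding proof, take $j=J$ and $u=(1/J,\dots,1/J)$; the required inclusions follow from [5, Table 2].

## 3. Stability relative to risk-neutral programs

We first move the constraints of (2) into the objective. For a constant $\Gamma\ge1$, a point $y\in Y:=Y_0\times\dots\times Y_J$ and a deterministic path $\zeta\in[0,1]^{dT}$, let

$$F(x,y,\zeta)=\sum_{j=0}^J\langle c_j,y_j\rangle+\Gamma\sum_{j=1}^J\Big|z_j(x,\zeta)-\sum_{\tau=0}^j\langle w_{j,\tau},y_{j-\tau}\rangle\Big|.$$

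By (1), $F(x,y,\cdot)$ is Lipschitz with constant $L=2\Gamma J\sqrt T$ for $x\in X$. We regard $y_j$ as a decision made at stage $t_j$.

**Lemma 3.1** *There is a $\Gamma$, depending only on the data of* (2)*, such that for every $M\in\mathcal M$ and every input $\xi$,*

$$v_\rho(M,\xi)=\inf\mathbb E[F(x,y,\xi)].$$

*The infimum is over the adapted pairs $(x,y)$ that take finitely many values in $X\times Y$.*

*Proof* Let $(x,y)$ be adapted and square integrable with values in $X\times Y$. Let $r_j$ be the expression inside the $j$-th absolute value in $F(x,y,\xi)$. Define $\delta_0=0$ and, successively,

$$r'_j=r_j-\sum_{\tau=1}^j\langle w_{j,\tau},\delta_{j-\tau}\rangle,\qquad\delta_j=(r'_j)^+y_j^++(r'_j)^-y_j^-.$$

Then $y+\delta$ is feasible in (2) for $z=z(x,\xi)$. By induction, $|\sum_j\langle c_j,\delta_j\rangle|\le\Gamma\sum_j|r_j|$ for a suitable $\Gamma$. Thus $\rho(z(x,\xi))\le\mathbb EF(x,y,\xi)$. For feasible $y$ the penalty vanishes. This proves the formula without the restriction to finitely many values.

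The function $F$ is Lipschitz in $(x,y)$, uniformly in $\zeta$. Each $y_j$ is an $L_1$-limit of $\mathcal F_{t_j}$-measurable simple functions with values in $Y_j$.

To approximate $x$, let $X_t(x^{t-1})$ be the set of $x_t$ for which $x^t$ extends to a point of $X$. This multifunction has a polyhedral graph, so it is Lipschitz on its domain [17, Example 9.35]. Successively choose $\hat x_t$ nearest to $x_t$ in a finite $\varepsilon$-net of $X_t(\hat x^{t-1})$. Then $\hat x$ is adapted, takes finitely many values in $X$, and satisfies $|\hat x-x|=O(\varepsilon)$ uniformly. ∎

The next proof lets a risk-neutral decision maker report the input under a quadratic scoring rule [2] and solve the risk-averse problem for the reported path. The sequence form of a finite decision tree [19] makes this a linear program.

**Theorem 3.2** *For every polyhedral risk measure with complete recourse and dual feasibility, and all inputs $\xi,\tilde\xi$,*

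$$\Delta_\rho(\xi,\tilde\xi)\le2Ld^{1/4}\sqrt{\Delta^c_{\mathbb E}(\xi,\tilde\xi)}.\tag{5}$$

*Proof* Fix $M\in\mathcal M$ and $\varepsilon>0$. Choose a finite subset of $X\times Y$ that contains all values of an $\varepsilon$-optimal pair from Lemma 3.1 for each of the two inputs. Let $\mathcal H$ be its product with a finite product grid in $[0,1]^{dT}$ on which coordinatewise rounding has Euclidean error at most $\varepsilon$. For $\eta\ge0$ put

$$u_\eta(\xi)=\inf\mathbb E\Big[\sum_{t=1}^T\big(|\zeta_t|^2-2\langle\zeta_t,\xi_t\rangle\big)+\eta F(x,y,\zeta)\Big],\tag{6}$$

where $(x,y,\zeta)$ runs over the adapted processes with values in $\mathcal H$.

We claim that $u_\eta/(2\sqrt d)$ is the risk-neutral value of a model in $\mathcal M_c$. View the elements of $\mathcal H$ as words of length $T$, whose $t$-th letter collects the decisions at stage $t$. At stage $t$, introduce a non-negative weight for every prefix of length $t$. The empty prefix has weight one, and the weights of the immediate extensions of a prefix must add up to its weight. These constraints define a polytope.

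Charge $|\zeta_t|^2-2\langle\zeta_t,\xi_t\rangle$ per unit of weight at stage $t$, and in addition $\eta F(x,y,\zeta)$ at stage $T$. After division by $2\sqrt d$, these costs satisfy (1).

Adapted $\mathcal H$-valued processes correspond to adapted weights in $\{0,1\}$. Conversely, given adapted weights, choose successive letters with the probabilities they prescribe, using auxiliary uniform variables independent of the input. This preserves the expected cost. For fixed values of the auxiliary variables, the chosen process is adapted. By Fubini's theorem the expected cost is at least $u_\eta$, which proves the claim.

Adding $\mathbb E|\xi|^2$ to (6) turns its integrand into $|\zeta-\xi|^2+\eta F(x,y,\zeta)$. This is at least $\eta F(x,y,\xi)-\eta^2L^2/4$. For an upper bound, use the $\varepsilon$-optimal pair and the rounded input. We obtain

$$\eta v_\rho(M,\xi)-\frac{\eta^2L^2}4\le u_\eta(\xi)+\mathbb E|\xi|^2\le\eta v_\rho(M,\xi)+\eta(1+L)\varepsilon+\varepsilon^2,$$

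and likewise for $\tilde\xi$. Subtracting the case $\eta=0$ removes the second moments. By the claim, each of $u_\eta$ and $u_0$ differs between the two inputs by at most $2\sqrt d\,\Delta^c_{\mathbb E}(\xi,\tilde\xi)$. Letting $\varepsilon\to0$ gives

$$\eta\,|v_\rho(M,\xi)-v_\rho(M,\tilde\xi)|\le4\sqrt d\,\Delta^c_{\mathbb E}(\xi,\tilde\xi)+\eta^2L^2/4.$$

Divide by $\eta$ and take the infimum over $\eta>0$. ∎

## 4. Value functions of risk-averse programs

From now on, $\rho$ has a kink at a stage $s=t_j\ge3$, and $d=m+2$ with $m\in\mathbb N$. Let $I$ be a random positive integer with

$$\mathbb P(I=i)=\tfrac{31}{32}\,k^{-6}\qquad(k\le i<2k,\quad k=1,2,4,8,\dots).$$

Let $K$ be the power of two with $K\le I<2K$. Given $K=k$, the variable $I$ is uniform on $\{k,\dots,2k-1\}$.

For a probability measure $P$ on $[0,1]^m$, let $R\sim P$ be independent of $I$. Define the input $\xi[P]$ by

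$$\xi_{s-1}=(R,\,1/K,\,0),\qquad\xi_s=(R,\,1/I,\,1/I^2),\qquad\xi_t=0\quad\text{otherwise}.\tag{7}$$

Thus a price vector $R$ is announced one stage ahead, and at stage $s$ a fair die with $K$ faces is thrown.

Our models offer contracts indexed by points $a\in[0,1]^m$. Contract $a$ carries a fee proportional to $\varphi(a)$, together with fair bets on the die whose stakes are proportional to $R-a$. A risk-neutral buyer ignores the bets. A risk-averse buyer should be forced to choose $a\approx R$. Side bets as a means of enforcing truthful reports are familiar from mechanism design [3].

The difficulty is that a linear program allows mixtures of contracts, in which the bets could cancel. We therefore need one weight $\beta$ in (4) that penalizes all wrong contracts at once. The die must also have few faces, since the risk-neutral trees have to represent it.

The following lemma meets both needs. It combines a logarithmic Fourier approximation of the sign function, related to triangular truncation [11], with random sampling of frequencies as in [16].

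**Lemma 4.1** *Let $h\in(0,1]$ and $\Lambda=\ln(\pi/h)$, and let $q>800\Lambda^3$ be an integer. There are $\omega_1,\dots,\omega_q\in[1,\pi/h]$ with*

$$\tau\sum_{l=1}^q\sin(\omega_l\tau)\ge\frac q{5\Lambda}(|\tau|-h)^+\qquad(|\tau|\le1).\tag{8}$$

*Proof* Both sides are even in $\tau$. For $0\le\tau\le h$ all the sines are non-negative. It therefore suffices to achieve $S(\tau):=q^{-1}\sum_l\sin(\omega_l\tau)\ge1/(5\Lambda)$ on $[h,1]$.

Draw the $\omega_l$ independently with density $1/(\Lambda\omega)$ on $[1,e^\Lambda]$. The sine integral $\mathrm{Si}(x)=\int_0^xv^{-1}\sin v\,dv$ satisfies $\mathrm{Si}(x)\ge\mathrm{Si}(2\pi)>1.4$ for $x\ge\pi$. Hence, for $\tau\in[h,1]$,

$$\mathbb ES(\tau)=\frac{\mathrm{Si}(\pi\tau/h)-\mathrm{Si}(\tau)}\Lambda\ge\frac{0.4}\Lambda.$$

Hoeffding's inequality gives $\mathbb P(S(\tau)<0.3/\Lambda)\le\exp(-q/(200\Lambda^2))<e^{-4\Lambda}$.

Since $\Lambda>1$, the interval $[h,1]$ has a $(10\Lambda e^\Lambda)^{-1}$-net with at most $10\Lambda e^\Lambda+1\le e^{4\Lambda}$ points. With positive probability, $S\ge0.3/\Lambda$ on the whole net. As $S$ is $e^\Lambda$-Lipschitz, it is then at least $0.2/\Lambda$ on $[h,1]$. ∎

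Let $\mathcal L$ be the set of functions $\varphi:[0,1]^m\to[0,1]$ that are 1-Lipschitz for the maximum norm $|\cdot|_\infty$.

**Proposition 4.2** *There is a $\gamma>0$, depending only on $\rho$ and $m$, with the following property. For every $h\in(0,1]$ there are a number $\theta\ge\gamma(\ln(\pi/h))^{-30}$ and models $M_\varphi\in\mathcal M_c$, $\varphi\in\mathcal L$, such that*

$$\Big|v_\rho(M_\varphi,\xi[P])-\rho(z^0)-\theta\int\varphi\,dP\Big|\le\theta h\tag{9}$$

*for all $\varphi\in\mathcal L$ and all $P$.*

*Proof* **The models.** Put $\Lambda=\ln(\pi/h)$ and

$$\kappa=\tfrac12\min\{\beta_0-\beta_-,\beta_+-\beta_0\},\qquad q=\lceil(801+3\beta_+/\kappa)\Lambda^3\rceil.$$

Take frequencies from Lemma 4.1, and let $k$ be the power of two with $4mq<k\le8mq$. Then

$$\frac{2\kappa q}{5\Lambda}\ge\beta_+,\qquad\frac{\beta_+-\beta_0}{k-1}\le\kappa.\tag{10}$$

Set

$$\eta=\frac1{96k^4},\qquad\theta=\eta\beta_+\mathbb P(I=k),\qquad n=\Big\lceil\max\Big\{2k,\frac{2\beta_+}{\theta h}\Big\}\Big\rceil,\qquad A=\{0,\tfrac1n,\dots,1\}^m.$$

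The number $\theta$ is a constant multiple of $k^{-10}$, and $k=O(\Lambda^3)$. This gives the stated bound on $\theta$.

Assign distinct indices $i\in\{k+1,\dots,2k-1\}$ to the $4mq$ triples

$$(\nu,l,\sigma)\in\{1,\dots,m\}\times\{1,\dots,q\}\times\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$

For such an index, for $a\in A$ and for $r\in[0,1]^m$, define

$$p_{a,i}(r)=(r_\nu-a_\nu)\cos(\omega_la_\nu+\sigma),\qquad\mu_i(r)=\sin(\omega_lr_\nu+\sigma).$$

The index $k$ carries the fee: $p_{a,k}(r)=\varphi(a)$ and $\mu_k=0$. For all other $i\in\mathbb N$, let $p_{a,i}=\mu_i=0$. All these functions are bounded by one in absolute value. Summing over the four phases gives

$$\sum_{i>k}\mu_i(r)=\sum_{i>k}p_{a,i}(r)=0,\qquad\sum_{i>k}\mu_i(r)p_{a,i}(r)=2\sum_{\nu=1}^m(r_\nu-a_\nu)\sum_{l=1}^q\sin\big(\omega_l(r_\nu-a_\nu)\big).\tag{11}$$

The decisions are $(x_a)_{a\in A}$ at stage $s-1$ and $(x_{a,i})_{a\in A,\,1\le i\le n}$ at stage $s$. They are non-negative and satisfy

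$$\sum_{a\in A}x_a=1,\qquad\sum_{i=1}^nx_{a,i}=x_a.$$

The index $i$ is a declaration of the outcome of the die. For $\xi_s=(r,b_1,b_2)$, charge at stage $s$ the cost

$$C=\sum_{a,i}x_{a,i}C_{a,i}(\xi_s),\qquad C_{a,i}(r,b_1,b_2)=\frac13\Big(b_2-\frac{2b_1}i+\frac1{i^2}\Big)+\eta\,p_{a,i}(r).$$

Add constant costs at $t_1,\dots,t_J$ so that $z(x,\xi)=z^0-C\mathbf 1_{\ge j}$. Each $C_{a,i}$ is affine in $\xi_s$, and its gradient has squared norm at most $\eta^2+5/9<1$. We have thus defined a model $M_\varphi\in\mathcal M_c$.

**Upper estimate.** For the input $\xi[P]$,

$$C_{a,i}=\tfrac13(1/I-1/i)^2+\eta\,p_{a,i}(R).$$

Choose a contract with $|a-R|_\infty\le1/n$ and declare $i=\min\{I,n\}$. Then $C\le\eta\varphi(R)\mathbf 1_{\{I=k\}}+2/n$. By (4),

$$v_\rho(M_\varphi,\xi[P])-\rho(z^0)\le\theta\int\varphi\,dP+\frac{2\beta_+}n\le\theta\Big(\int\varphi\,dP+h\Big).$$

**Lower estimate.** A false declaration does not help, in the sense that

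$$C_{a,i}\ge\eta\,p_{a,I}(R)\qquad\text{for all }a,i.\tag{12}$$

This is immediate if $i=I$, or if neither index lies in $[k,2k)$. In the remaining case $|1/I-1/i|\ge1/(4k^2)$, so the quadratic term is at least $2\eta$.

Define $\beta=\beta(I,R)$ by

$$\beta(i,r)=\begin{cases}\beta_+,&i=k,\\ \beta_0-\dfrac{\beta_+-\beta_0}{k-1}+\kappa\mu_i(r),&k<i<2k,\\ \beta_0,&\text{otherwise}.\end{cases}$$

By (10) and (11), $\beta\in[\beta_-,\beta_+]$ and $\mathbb E[\beta|\mathcal F_{s-1}]=\beta_0$. For every $a\in A$, relations (8), (10) and (11) yield

$$\sum_{i=k}^{2k-1}\beta(i,r)p_{a,i}(r)\ge\beta_+\big(\varphi(a)+|r-a|_\infty-h\big)\ge\beta_+(\varphi(r)-h).\tag{13}$$

Now take any feasible policy. Its weights $x_a$ are functions of $(R,K)$ and add up to one. Since $\beta\ge0$, inequalities (12) and (13) give

$$\mathbb E[\beta C]\ge\eta\,\mathbb P(I=k)\int\sum_ax_a(r,k)\sum_{i=k}^{2k-1}\beta(i,r)p_{a,i}(r)\,P(dr)\ge\theta\Big(\int\varphi\,dP-h\Big).$$

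The left inequality in (4) completes the proof. ∎

As a first consequence, we obtain a converse to first-order stability for every pair of inputs of the form (7). Let $W(P,Q)$ be the Kantorovich distance for the norm $|\cdot|_\infty$.

**Theorem 4.3** *Let $\rho$ have a kink at $s\ge3$. There are $\gamma_1,\gamma_2>0$, depending only on $\rho$ and $m$, such that for all $P\ne Q$, with $W=W(P,Q)$,*

$$\gamma_1\frac W{(\ln(2/W))^{30}}\le\Delta^c_\rho(\xi[P],\xi[Q])\le\Delta_\rho(\xi[P],\xi[Q])\le\gamma_2W.$$

*Proof* The cube has diameter one, so Kantorovich duality gives $W=\sup_{\varphi\in\mathcal L}\int\varphi\,d(P-Q)\le1$. Proposition 4.2 with $h=W/4$ yields $\Delta^c_\rho\ge\theta W/2$, which proves the first inequality.

For the last one, let $R'\sim Q$, a uniform variable $U$, and $I$ be independent. Realize an optimal coupling as $(R,R')$ with $R$ a measurable function of $(R',U)$. For fixed $U$, a pair $(x,y)$ adapted to $\xi[P]$ is adapted to $\xi[Q]$. Moreover, $|\xi[P]-\xi[Q]|\le\sqrt{2m}\,|R-R'|_\infty$. Lemma 3.1 and Fubini's theorem give

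$$v_\rho(M,\xi[Q])\le v_\rho(M,\xi[P])+L\sqrt{2m}\,W.$$

Interchange $P$ and $Q$. ∎

## 5. Convergence orders of scenario trees

In this section, $\xi$ is the input (7) with $R$ uniform on $[0,1]^m$. We first construct second-order trees by the classical device of barycentric rounding; compare [6,12]. To identify the cause of the loss later on, we treat the more general value

$$v_\chi(M,\xi)=\inf_x\mathbb E\,\chi\Big(\sum_tf_t(x^t,\xi_t)\Big)$$

for a disutility function $\chi$. The identity function gives $v_{\mathbb E}$.

**Proposition 5.1** *There are trees $\xi^{(N)}$ with $N$ scenarios and a constant $\gamma_m$, depending only on $m$, with the following property. Let $M\in\mathcal M$, and let $\chi:\mathbb R\to\mathbb R$ be convex, non-decreasing and $H$-Lipschitz. Suppose that $\chi$ has an $H$-Lipschitz derivative or that all $B_t$ vanish. Then*

$$|v_\chi(M,\xi)-v_\chi(M,\xi^{(N)})|\le\gamma_mHN^{-2/m}.$$

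*Proof* Let $k_*$ be a power of two. On $\{K>k_*\}$, replace the input by the zero path. On $\{K=k\}$ with $k\le k_*$, keep $I$ and replace $R$ by its random rounding $\hat R$ to the grid of width $1/n_k$, where $n_k=(k_*/k)^2$. Each coordinate is rounded independently to one of its two neighbours, with probabilities chosen so that $\mathbb E[\hat R|R]=R$. The number of paths is at most

$$1+\sum_{k\le k_*}k(2n_k)^m\le2^{m+2}k_*^{2m},\tag{14}$$

where sums over $k$ run through the powers of two.

Work conditionally on $K=k\le k_*$, and put $\bar R=\mathbb E[R|\hat R]$. If $\hat R_\nu$ is an interior grid point, then $\bar R_\nu=\hat R_\nu$ by symmetry. The two endpoints have total probability $1/n_k$, and there the difference is $1/(3n_k)$ in absolute value. Therefore

$$\mathbb E|\bar R-\hat R|\le\frac m{3n_k^2}.\tag{15}$$

Fix feasible decisions $x^{s-2}$, which are deterministic for both inputs. Define $V_k(r,r')$ as the optimal conditional objective given $K=k$, when the price vector is set to $r$ in the terms $g_t$ and to $r'$ in the terms $\langle B_tx_t,\xi_t\rangle$. This is the minimum of an average over $k$ outcomes. The minimum is over $k$-tuples of points of $X$ that extend $x^{s-2}$ and agree at stage $s-1$. Interchanging minimization and integration [17, Theorem 14.60] gives

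$$v_\chi(M,\xi)=\inf_{x^{s-2}}\mathbb EV_K(R,R).$$

The corresponding formula holds for the tree, with a separate term for the zero path.

The function $V_k$ is $2H$-Lipschitz in each argument. It is convex in $r$, being a partial minimum of a jointly convex function. For fixed decisions, the total cost is affine in $r'$ with gradient of norm at most two. Under either hypothesis, $V_k(r,r')-2H|r'|^2$ is therefore a minimum of concave functions of $r'$. Consequently,

$$\Phi(r,r')=V_k(r,r')+2H(|r|^2-|r'|^2)$$

is convex in $r$, concave in $r'$, and $6H\sqrt m$-Lipschitz in each. It agrees with $V_k$ on the diagonal. Jensen's inequality, first given $R$ and then given $\hat R$, yields

$$\mathbb E\Phi(\bar R,\hat R)\le\mathbb E\Phi(R,\hat R)\le\mathbb E\Phi(R,R)\le\mathbb E\Phi(\hat R,R)\le\mathbb E\Phi(\hat R,\bar R).$$

With (15), this gives $|\mathbb EV_k(R,R)-\mathbb EV_k(\hat R,\hat R)|\le2Hm^{3/2}n_k^{-2}$.

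On $\{K>k_*\}$, passing to the zero path changes the total cost of every $x\in X$ by at most $4\sqrt d$. The conditional optimal value thus changes by at most $4H\sqrt d$. Uniformly in $x^{s-2}$, the total error is at most

$$2Hm^{3/2}\sum_{k\le k_*}k^{-5}\Big(\frac k{k_*}\Big)^4+4H\sqrt d\,(2k_*)^{-5}\le(4m^{3/2}+\sqrt d)Hk_*^{-4}.$$

For $N\ge2^{m+2}$, choose the largest $k_*$ for which the right side of (14) is at most $N$. For smaller $N$, use the zero path. ∎

We can now prove the main result.

**Theorem 5.2** *Let $\rho$ be a polyhedral risk measure with complete recourse and dual feasibility that has a kink at a stage $s\ge3$. This holds, in particular, if $\rho$ is monotone, is not affine, and has $t_1\ge3$. Let $\xi$ be the input* (7) *with $R$ uniform on $[0,1]^m$. Then there are $\gamma_1,\gamma_2>0$, depending only on $\rho$ and $m$, such that for all $N\ge2$,*

$$\gamma_1N^{-2/m}\le e^c_{\mathbb E}(N,\xi)\le e_{\mathbb E}(N,\xi)\le\gamma_2N^{-2/m},\tag{16}$$

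$$\gamma_1\frac{N^{-1/m}}{(\ln N)^{30}}\le e^c_\rho(N,\xi)\le e_\rho(N,\xi)\le\gamma_2N^{-1/m}.\tag{17}$$

*For such $\rho$ and any $d\ge3$, the exponent $1/2$ in* (5) *cannot be increased, whatever the constant, even if $\Delta_\rho$ is replaced by $\Delta_\rho^c$.*

*Proof* The upper bound in (16) is Proposition 5.1 with $\chi$ the identity. Theorem 3.2 then gives the upper bound in (17). For the lower bounds, let $\tilde\xi$ be any tree with $N$ scenarios. It need not have the form (7).

**Lower bound in (17).** Take the models of Proposition 4.2 with $h=\frac1{12}(4N)^{-1/m}$. Let $M_0$ be the model for $\varphi=0$. By compactness and continuity, it has an optimal policy on $\tilde\xi$. We show that this policy can be chosen to use at most $2N$ contracts.

Consider a node at stage $s-1$ with $\ell$ successors. For each contract with $x_a>0$ at that node, form the vector in $\mathbb R^\ell$ that lists the values of

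$$\sum_i\frac{x_{a,i}}{x_a}\,C_{a,i}(\tilde\xi_s)$$

at the successors. The vector of actual costs is the convex combination of these vectors with weights $x_a$. By Carathéodory's theorem, it is also a convex combination of at most $\ell+1$ of them. Use the new weights and keep the ratios $x_{a,i}/x_a$. The policy remains feasible, and its cost is unchanged in every scenario.

Do this at all nodes of stage $s-1$. The numbers $\ell+1$ add up to at most $2N$. Hence the set $S\subseteq A$ of contracts still in use has at most $2N$ elements.

Let $\varphi(r)=\min_{a\in S}|r-a|_\infty$, so that $\varphi\in\mathcal L$. The contracts in $S$ have the same costs in $M_\varphi$ and in $M_0$. Thus

$$v_\rho(M_\varphi,\tilde\xi)\le v_\rho(M_0,\tilde\xi).\tag{18}$$

On the other hand, the set $\{\varphi<6h\}$ has volume at most $2N(12h)^m=1/2$. Therefore $\mathbb E\varphi(R)\ge3h$, and (9) gives

$$v_\rho(M_\varphi,\xi)\ge v_\rho(M_0,\xi)+\theta h.\tag{19}$$

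By (18) and (19), the tree has error at least $\theta h/2$ for one of the two models. Since $\ln(\pi/h)=O(\ln N)$, this proves the lower bound.

**Lower bound in (16).** Now let $S$ be the set of values of the first $m$ coordinates of $\tilde\xi_{s-1}$. For a finite set $S'$ with $S\subseteq S'\subseteq[0,1]^m$, consider the following model in $\mathcal M_c$. At stage $s-1$, having observed those coordinates $r$, choose a probability vector $(x_a)_{a\in S'}$ and pay

$$\frac1{2\sqrt m}\sum_{a\in S'}x_a\big(|a|^2-2\langle a,r\rangle\big).$$

The optimal payment is $(\operatorname{dist}(r,S')^2-|r|^2)/(2\sqrt m)$, so the value on the tree does not depend on $S'$. On $\xi$, the values for $S'=S$ and for increasingly dense $S'$ differ in the limit by $\mathbb E\operatorname{dist}(R,S)^2/(2\sqrt m)$. Since $|S|\le N$, the distance is at least $\frac12(2N)^{-1/m}$ with probability at least $1/2$. The lower bound follows.

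The final assertion follows by applying (17) to the trees of Proposition 5.1, with $m=d-2$. ∎

**Remark 1** The models used for (17) have polynomially many variables in $N$. They have bounded decisions, deterministic constraints and relatively complete recourse, so they satisfy conditions (A1)–(A4) of [5].

For each $N$, a single model suffices if the tree must evaluate every first-stage decision. Add first-stage capacities $\bar x\in[0,1]^A$ to $M_0$, with $\sum_a\bar x_a\ge1$ and $x_a\le\bar x_a$. With $S$ as in the proof of (17), the tree assigns the same objective value to $\bar x=\mathbf 1_A$ and $\bar x=\mathbf 1_S$. By the first inequality in (13), their true values differ by at least $\theta h$. In this sense, the lower bound also holds for trees designed with full knowledge of the model.

**Remark 2** The construction uses a kink, random costs, and at least three stages. Each plays a role.

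(a) Proposition 5.1 applies uniformly to the shifts $\chi(\cdot-y)$. For smooth $\chi$ as specified there, the objective $\inf_y\{y+\mathbb E\chi(C-y)\}$ therefore has error $O(N^{-2/m})$ on the trees $\xi^{(N)}$.

(b) The same proposition, with $\chi=\alpha^{-1}(\cdot-y)^+$, gives error $O(N^{-2/m})$ for AVaR over the models with all $B_t=0$.

(c) For $T=2$ and arbitrary inputs, $\Delta^c_{\mathrm{AVaR}_\alpha}\le(2/\alpha)\Delta^c_{\mathbb E}$. To see this, fix $x_1$ and $y$, and let $G(\xi_2)$ be the least total cost minus $y$. Both $G$ and $\min\{G,0\}$ are minima of finitely many 1-Lipschitz affine functions. Their expectations are therefore risk-neutral values of models in $\mathcal M_c$. Now use $G^+=G-\min\{G,0\}$.

## 6. Conclusion for problem-independent scenario trees

The stability theorem of Eichhorn and Römisch [5] gives risk-averse programs an estimate of the same form as the one for risk-neutral programs. The attainable errors can nevertheless have different orders. For the input in Theorem 5.2, accuracy $\varepsilon$ over the normalized class requires about $\varepsilon^{-m/2}$ scenarios under the expectation. Under a polyhedral risk measure with a kink at stage $s\ge3$, it requires $\varepsilon^{-m}$ scenarios up to logarithmic factors. The number of scenarios is thus essentially squared, even for an arbitrarily small fixed admixture of AVaR.

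Because the lower bound concerns all trees, no sharper filtration distance or probability metric can remove this loss over the class. Conversely, Theorem 3.2 shows that the exponent can at most double: if $O(\varepsilon^{-\gamma})$ scenarios suffice for the risk-neutral models with random costs, then $O(\varepsilon^{-2\gamma})$ suffice for every fixed polyhedral risk measure with complete recourse and dual feasibility.

The lower bound is a worst-case statement, and its models depend on $N$. It makes no claim about the asymptotic error of one fixed model. It also uses a price that is known exactly one stage ahead, so it does not cover inputs with smooth transition densities. We have not optimized the exponent $30$, and we do not know whether a logarithmic factor is needed in (17).
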